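# One Copositivity Condition Describes All Quadratic Constraints for Repeated ReLU and ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vahedi Noori, Hu, Dullerud and Seiler characterized all quadratic constraints (QCs) of the repeated ReLU of dimension $n$ by $2^n$ copositivity conditions. This paper replaces these by one explicit condition of order $2n$ and shows that no copositive description has smaller total order. We then describe all QCs of an arbitrary ReLU network, with biases and a polyhedral input set, by one copositivity condition of polynomial order. The description is exact and requires neither strictness nor a closure. For fixed input and output dimensions its order is linear in the number of neurons, which is optimal when the number of auxiliary variables is bounded. The results extend to incremental QCs, groupwise Householder and GroupSort activations, and repeated monotone nonlinearities. We also give a necessary and sufficient stability and performance test for ReLU recurrent networks.

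## I. Introduction

This paper studies the size of exact descriptions of the quadratic constraints (QCs) satisfied by a piecewise linear function. QCs underlie convex tests for stability, safety and Lipschitz continuity of neural networks [1]–[4]. Such a test is least conservative when it searches over all valid QCs.

For the repeated ReLU of dimension $n$, this complete set $\mathcal M_c$ was found in [1]. Its description has $2^n$ copositivity conditions, and the incremental version has $4^n$. Related descriptions have since been given for sector-bounded nonlinearities [5] and, with $(n+1)!$ conditions, for repeated monotone nonlinearities [6]. Recent work on ReLU networks uses smaller families of QCs [7], [8]. One such family, $\mathcal M_{12}$, combines complementarity with the copositive multipliers of [2]. A numerical example in [1] was taken to indicate that $\mathcal M_{12}\ne\mathcal M_c$.

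Two lines of work on copositive matrices are closely related. The first is the completion theorem of Hogben, Johnson and Reams [9], from which our result for the repeated ReLU follows quickly. The second is the completely positive reformulation of quadratic programs [10], which was applied to network verification in [11]. Dualizing it describes the valid quadratic inequalities of a network only up to closure, because copositive certificates can fail to exist in the presence of linear constraints [12], [13]. Our main construction removes this defect at polynomial cost.

The contributions are as follows.

1. The set $\mathcal M_c$ is described by one copositivity condition of order $2n$ with no auxiliary variables, and $\mathcal M_c=\mathcal M_{12}$ (Theorem 1). The order $2n$ is optimal (Theorem 2).
2. Suppose a cone in $\mathbb R^r$ is the linear image of a complementarity system in $m$ variables. Its complete set of QCs is described exactly by one condition of order at most $8r^3m$ with one auxiliary scalar (Theorem 3). This covers every ReLU network, and the linear dependence on the number of neurons is sharp (Theorem 4).
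3. Section IV gives the complete sets for groupwise Householder and GroupSort activations, a case left as a conjecture in [1]. It also replaces the $(n+1)!$ conditions of [6] by one of order $O(n^5)$.
4. A finite-horizon extension of the stability and performance test in [1] is necessary and sufficient (Theorem 5). This addresses the question of conservatism raised at the end of [1].

Section VI contains two examples. The first explains the numerical gap observed in [1]. The second gives a QC of a four-neuron network that no element of $\mathcal M_c$ can certify.

## II. Background

### A. Notation

We write $\mathbb S^m$ for the real symmetric matrices of order $m$. The cone $COP^m$ consists of those $Q\in\mathbb S^m$ with $z^\top Qz\ge0$ for all $z\ge0$, where vector inequalities are entrywise. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\operatorname{supp}z=\{i:z_i\neq0\}$. The Euclidean norm is $\|\cdot\|$ and the $\ell_2$ norm of a sequence is $\|\cdot\|_2$.

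For a set $E$ of unordered pairs of distinct indices, let
$$\mathbb R^m_E:=\{z\ge0:\ z_iz_j=0\ \text{ for all }\{i,j\}\in E\}.$$
Let $Z_E$ be the adjacency matrix of $E$. It is entrywise nonnegative, and its quadratic form vanishes on $\mathbb R^m_E$.

### B. QCs for ReLU

The *complete set of QCs* of a set $\Gamma\subset\mathbb R^r$ is
$$\mathcal M(\Gamma):=\{M\in\mathbb S^r:\ \xi^\top M\xi\ge0\ \text{ for all }\xi\in\Gamma\}.$$
The QCs of a function are those of its graph. Its *incremental* QCs are those of the set of differences of two points on the graph.

Let $\phi(t)=\max(t,0)$, and let $\Phi:\mathbb R^n\to\mathbb R^n$ apply $\phi$ to each entry. The complete sets of QCs and incremental QCs of $\Phi$ are denoted $\mathcal M_c$ and $\mathcal M_c^{inc}$. By [1, Theorem 1], $M\in\mathcal M_c$ if and only if
$$\begin{bmatrix}D\\ \frac12(I+D)\end{bmatrix}^\top M\begin{bmatrix}D\\ \frac12(I+D)\end{bmatrix}\in COP^n \tag{1}$$
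for all $2^n$ diagonal matrices $D$ with diagonal entries $\pm1$.

Define
$$S:=\begin{bmatrix}-I&I\\0&I\end{bmatrix},\qquad E_0:=\{\{i,n+i\}:1\le i\le n\}.$$
Then $S^2=I$. Splitting the input into its negative and positive parts shows that
$$\text{the graph of }\Phi\text{ is }\{Sz:\ z\in\mathbb R^{2n}_{E_0}\}. \tag{2}$$
The family mentioned in the introduction is $\mathcal M_{12}:=\mathcal M_1+\mathcal M_2$, where
$$\mathcal M_1:=\left\{\begin{bmatrix}0&\Lambda\\ \Lambda&-2\Lambda\end{bmatrix}:\Lambda\text{ diagonal}\right\},\qquad \mathcal M_2:=\{S^\top QS:\ Q\in COP^{2n}\}.$$
Forms in $\mathcal M_1$ vanish on the graph and forms in $\mathcal M_2$ are nonnegative on it. Hence $\mathcal M_{12}\subset\mathcal M_c$.

### C. Copositive Completion

The following lemma is a version of the completion theorem in [9]. We include a proof, which uses the exchange argument of Motzkin and Straus [14].

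**Lemma 1.** Let $Q\in\mathbb S^m$ satisfy $z^\top Qz\ge0$ on $\mathbb R^m_E$.

(a) If $2Q_{ij}\ge Q_{ii}+Q_{jj}$ for all $\{i,j\}\in E$, then $Q\in COP^m$.

(b) $Q+\rho Z_E\in COP^m$ for all sufficiently large $\rho$.

*Proof.* (a) Among the minimizers of $z^\top Qz$ on $\{z\ge0:\mathbf 1^\top z=1\}$, choose one with smallest support. Suppose $z_i,z_j>0$ for some $\{i,j\}\in E$. The value of the form at $z+t(e_i-e_j)$ is concave in $t\in[-z_i,z_j]$. One endpoint is therefore a minimizer with smaller support, a contradiction. Thus $z\in\mathbb R^m_E$ and the minimum is nonnegative.

(b) Apply (a) to $Q+\rho Z_E$. ∎

## III. Complete Sets of QCs With One Copositivity Condition

### A. Repeated ReLU

For $M\in\mathbb S^{2n}$, define a diagonal matrix $\Lambda$ and a linear map $\mathcal L$ by
$$\Lambda_{ii}:=\frac12\begin{bmatrix}2e_i\\e_i\end{bmatrix}^\top M\begin{bmatrix}2e_i\\e_i\end{bmatrix},\qquad \mathcal L(M):=S^\top MS+\begin{bmatrix}0&\Lambda\\ \Lambda&0\end{bmatrix}. \tag{3}$$

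**Theorem 1.** A matrix $M\in\mathbb S^{2n}$ belongs to $\mathcal M_c$ if and only if $\mathcal L(M)\in COP^{2n}$. Moreover, $\mathcal M_c=\mathcal M_{12}$.

*Proof.* Put $Q=S^\top MS$. The forms of $Q$ and $\mathcal L(M)$ agree on $\mathbb R^{2n}_{E_0}$.

($\Leftarrow$) This direction now follows from (2).

($\Rightarrow$) By (2), the form of $\mathcal L(M)$ is nonnegative on $\mathbb R^{2n}_{E_0}$. Since $S(e_{n+i}-e_i)=(2e_i,e_i)$, we have
$$\Lambda_{ii}=\tfrac12(Q_{ii}+Q_{n+i,n+i})-Q_{i,n+i}.$$
Thus entry $(i,n+i)$ of $\mathcal L(M)$ is the mean of the two corresponding diagonal entries. Lemma 1(a) gives copositivity.

Finally, (3) can be rearranged as
$$M=\begin{bmatrix}0&\Lambda\\ \Lambda&-2\Lambda\end{bmatrix}+S^\top\mathcal L(M)S, \tag{4}$$
which proves $\mathcal M_c\subset\mathcal M_{12}$. ∎

As observed in [1], increments of $\Phi$ are obtained from the graph of the ReLU of dimension $2n$ by applying $R=\begin{bmatrix}I&-I&0&0\\0&0&I&-I\end{bmatrix}$. Theorem 1 in dimension $2n$ therefore gives the following.

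**Corollary 1.** $M\in\mathcal M_c^{inc}$ if and only if $\mathcal L(R^\top MR)\in COP^{4n}$.

### B. Optimality of the Order

The orders of the conditions (1) sum to $n2^n$. Theorem 1 lowers this sum to its minimum, even if auxiliary variables are allowed.

**Theorem 2.** Suppose $L_1,\dots,L_J$ are affine maps such that
$$\mathcal M_c=\{M:\ \exists\,\theta\in\mathbb R^k\text{ with }L_j(M,\theta)\in COP^{m_j}\text{ for all }j\}.$$
Then $m:=\sum_jm_j\ge2n$.

*Proof.* Let $L$ be the linear part of $(L_1,\dots,L_J)$, and let $(M,\theta)\in\ker L$. Some point $(0,\theta_0)$ is feasible, so $(\pm M,\theta_0\pm\theta)$ are feasible too. By Theorem 1, both $\pm\mathcal L(M)$ are copositive. Hence $\mathcal L(M)=0$, and $M\in\mathcal M_1$ by (4).

It follows that $\dim\ker L\le n+k$, so $\operatorname{rank}L\ge n(2n+1)-n=2n^2$. On the other hand, $\operatorname{rank}L\le m(m+1)/2$, which is less than $2n^2$ when $m\le2n-1$. ∎

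### C. Cones With Linear Constraints

The neurons of a network are coupled by linear equations. We therefore consider cones of the form
$$\Gamma=\{Cz:\ z\in\mathbb R^m_E,\ Kz=0\},\qquad C\in\mathbb R^{r\times m}. \tag{5}$$
After deleting dependent rows and adding zero rows, we may assume $K\in\mathbb R^{m\times m}$. The penalty condition suggested by [10], [11] is
$$C^\top MC+\rho(K^\top K+Z_E)\in COP^m\quad\text{for some }\rho. \tag{6}$$
It is sufficient for $M\in\mathcal M(\Gamma)$. If $K=0$, it is also necessary by Lemma 1(b). In general it is not necessary (Section VI-B). A small violation of $Kz=0$ can lower the form to first order, while the penalty is only of second order.

We will cancel the first-order term with Lagrange multipliers, as is done in Fletcher's exact penalty method [15]. The difficulty is that the corrected function must remain a quadratic form and must depend linearly on $M$. To achieve this, we split a point of $\Gamma$ into $r$ pieces that come from extreme rays. Each piece receives one multiplier vector for each entry of $M$. The goal is similar to that of Ramana's extended dual in semidefinite programming [16], although the construction is different.

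For $k,a,b\in\{1,\dots,r\}$, introduce nonnegative variables
$$z^k,\ u^k\in\mathbb R^m,\qquad \lambda^{kab}_\pm,\ s^{kab}_\pm\in\mathbb R^m,\qquad \tau^{kab}_\pm\in\mathbb R.$$
Stack them into $\omega\in\mathbb R^\nu$, where
$$\nu=2rm+2r^3(2m+1)\le8r^3m.$$
Write $\lambda^{kab}=\lambda_+^{kab}-\lambda_-^{kab}$, and define $s^{kab}$ and $\tau^{kab}$ likewise. Let $\xi:=C\sum_kz^k$. Let $\sigma$ be the sum of all entries of $\omega$ other than those of $u^1,\dots,u^r$. All these quantities are linear in $\omega$.

Let $\tilde K\omega=0$ denote the following homogeneous linear system, imposed for all $k,a,b$:
$$Kz^k=0,\qquad Ku^k=0,\qquad \mathbf 1^\top u^k=\sigma, \tag{7}$$
$$K^\top\lambda^{kab}+\tau^{kab}\mathbf 1+s^{kab}=\xi_b\,C^\top e_a. \tag{8}$$
Let $\tilde E$ be the set of pairs of coordinates of $\omega$ that occur in the conditions
$$u^k_i\,u^l_j=0\qquad\text{for all }\{i,j\}\in E\text{ and all }k,l, \tag{9}$$
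$$(s^{kab}_\pm)_i\,z^k_i=0,\qquad (s^{kab}_\pm)_i\,u^k_i=0\qquad\text{for all }i,k,a,b. \tag{10}$$
Finally, put $\Pi:=\tilde K^\top\tilde K+Z_{\tilde E}$, and define $F(M)\in\mathbb S^\nu$ by
$$\omega^\top F(M)\,\omega:=\xi^\top M\xi-2\sum_{k,a,b}M_{ab}\,(\lambda^{kab})^\top Kz^k. \tag{11}$$
The map $F$ is linear and $\Pi$ does not depend on $M$. Both can be written down from $(K,C,E)$ in polynomial time.

The next lemma shows that the enlarged system reaches every point of $\Gamma$.

**Lemma 2.** For each $\xi^0\in\Gamma$ there is $\omega\in\mathbb R^\nu_{\tilde E}$ with $\tilde K\omega=0$ and $\xi=\xi^0$.

*Proof.* If $\xi^0=0$, take $\omega=0$. Otherwise write $\xi^0=Cz$ as in (5), and consider the nonempty polytope
$$\{g\ge0:\ Kg=0,\ \mathbf 1^\top g=1,\ \operatorname{supp}g\subset\operatorname{supp}z\}.$$
The vector $z$ is a nonnegative combination of its vertices. Carathéodory's theorem for cones in $\mathbb R^r$ gives vertices $g^1,\dots,g^r$, possibly repeated, and $t_k\ge0$ with $\xi^0=\sum_kt_kCg^k$. Set $z^k=t_kg^k$.

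Since $g^k$ is a vertex, the rows of $[K^\top\ \ \mathbf 1]$ indexed by $\operatorname{supp}g^k$ are linearly independent. We can therefore choose $\lambda^{kab}$ and $\tau^{kab}$ so that those rows of (8) hold with the corresponding entries of $s^{kab}$ equal to zero. The other rows of (8) define the other entries of $s^{kab}$.

Split $\lambda^{kab},\tau^{kab},s^{kab}$ into positive and negative parts. This determines $\sigma$, and we set $u^k=\sigma g^k$. Now (7) and (8) hold. Condition (9) holds because every $g^k$ is supported in $\operatorname{supp}z$. Condition (10) holds because $s^{kab}_\pm$ vanish on $\operatorname{supp}g^k$. ∎

The second lemma shows that the correction in (11) removes the first-order error.

**Lemma 3.** If $M\in\mathcal M(\Gamma)$, there is a constant $c$ such that
$$\omega^\top F(M)\,\omega\ge-c\,\|\tilde K\omega\|^2\qquad\text{for all }\omega\in\mathbb R^\nu_{\tilde E}.$$

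*Proof.* Let $\omega\in\mathbb R^\nu_{\tilde E}$ and $\delta=\|\tilde K\omega\|$. Constants in $O(\cdot)$ will depend only on $K,C,E,M$, and the estimates hold for all $\delta\ge0$.

Hoffman's bound [17] states that the distance to the solution set of a fixed, consistent system of linear equations and inequalities is at most a constant times the residual. Apply it to each of the finitely many systems
$$\bar\omega\ge0,\qquad \tilde K\bar\omega=0,\qquad \operatorname{supp}\bar\omega\subset I,$$
all of which have the solution $0$. Taking $I=\operatorname{supp}\omega$ gives $\bar\omega\ge0$ with
$$\tilde K\bar\omega=0,\qquad \operatorname{supp}\bar\omega\subset\operatorname{supp}\omega,\qquad \|\omega-\bar\omega\|=O(\delta). \tag{12}$$
Bars will denote quantities evaluated at $\bar\omega$.

If $\bar\sigma=0$, then $\bar\omega=0$ by (7). In this case $\|\omega\|=O(\delta)$ and the claim follows.

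Assume $\bar\sigma>0$ and put $g^k=\bar u^k/\bar\sigma$. Then $g^k\ge0$, $Kg^k=0$ and $\mathbf 1^\top g^k=1$. Define
$$\eta:=C\sum_k(\mathbf 1^\top z^k)\,g^k,\qquad \bar\eta:=C\sum_k(\mathbf 1^\top\bar z^k)\,g^k.$$
By (9) and (12), every nonnegative combination of the $g^k$ lies in $\mathbb R^m_E$. Hence $\eta\in\Gamma$. Since $\|g^k\|\le1$, we also have $\|\eta-\bar\eta\|=O(\delta)$.

By (10) and the support inclusion in (12), $\bar s^{kab}$ is orthogonal to each of $z^k$, $\bar z^k$ and $g^k$. For $x\in\{z^k,\bar z^k\}$, the vector $x-(\mathbf 1^\top x)g^k$ is therefore orthogonal to both $\bar s^{kab}$ and $\mathbf 1$. Its inner product with (8), evaluated at $\bar\omega$, gives
$$(\bar\lambda^{kab})^\top Kx=\bar\xi_b\,e_a^\top C\big(x-(\mathbf 1^\top x)g^k\big).$$
Summing over $k$ for each of the two choices of $x$ yields
$$\sum_k(\bar\lambda^{kab})^\top Kz^k=(\xi-\eta)_a\,\bar\xi_b,\qquad 0=(\bar\xi-\bar\eta)_a\,\bar\xi_b. \tag{13}$$

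Both $Kz^k$ and $\lambda^{kab}-\bar\lambda^{kab}$ are $O(\delta)$. Replacing $\lambda^{kab}$ by $\bar\lambda^{kab}$ in (11) and using (13), we obtain
$$\omega^\top F(M)\,\omega=\xi^\top M\xi-2(\xi-\eta)^\top M\bar\xi+O(\delta^2). \tag{14}$$
If $\bar\xi=0$, then $\xi=O(\delta)$ and (14) is $O(\delta^2)$.

If $\bar\xi\neq0$, the second identity in (13) gives $\bar\xi=\bar\eta$. Thus $\xi-\bar\xi$ and $\eta-\bar\xi$ are both $O(\delta)$. The first two terms on the right of (14) add up to
$$\eta^\top M\eta+(\xi-\bar\xi)^\top M(\xi-\bar\xi)-(\eta-\bar\xi)^\top M(\eta-\bar\xi).$$
The first term here is nonnegative because $\eta\in\Gamma$, and the other two are $O(\delta^2)$. ∎

**Theorem 3.** Let $\Gamma$ be given by (5). Then $M\in\mathcal M(\Gamma)$ if and only if
$$F(M)+\rho\,\Pi\in COP^\nu\quad\text{for some }\rho\in\mathbb R. \tag{15}$$
The order of this condition satisfies $\nu\le8r^3m$.

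*Proof.* ($\Leftarrow$) Given $\xi^0\in\Gamma$, choose $\omega$ by Lemma 2. Then $\omega^\top\Pi\omega=0$ and the sum in (11) vanishes. Hence (15) gives $(\xi^0)^\top M\xi^0\ge0$.

($\Rightarrow$) By Lemma 3, the form of $F(M)+c\tilde K^\top\tilde K$ is nonnegative on $\mathbb R^\nu_{\tilde E}$. By Lemma 1(b), adding $c'Z_{\tilde E}$ makes this matrix copositive for some $c'$. Both $\tilde K^\top\tilde K$ and $Z_{\tilde E}$ are copositive, so (15) holds with $\rho=\max(c,c')$. ∎

### D. ReLU Networks

A feedforward network $y=f(x)$ with $N$ neurons, of any depth and with any skip connections, can be written as
$$w=\Phi(Ww+Ux+b),\qquad y=V_1w+V_0x+b_0, \tag{16}$$
where $W\in\mathbb R^{N\times N}$ is strictly lower triangular. Let $x\in\mathbb R^{n_x}$ and $y\in\mathbb R^{n_y}$. The input ranges over a nonempty polyhedron $\mathcal X=\{x:Hx\le h\}$ with $\ell\ge0$ inequalities.

Let $\mathcal M_f$ be the complete set of QCs of $\{(x,f(x),1):x\in\mathcal X\}$. The last coordinate allows linear and constant terms. Ordinary QCs correspond to matrices whose last row and column are zero.

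**Theorem 4.** Put $r=n_x+n_y+1$ and $m=2N+2n_x+\ell+1$.

(a) The set $\mathcal M_f$ is described exactly by one condition (15) of order at most $8r^3m$. The incremental QCs of $f$ on $\mathcal X$ are described by one such condition of order at most $16r^3m$.

(b) For every even $N$ there is a network with $n_x=n_y=1$ and $\mathcal X=[0,1]$ that has the following property. If
$$\mathcal M_f=\{M:\ \exists\,\theta\in\mathbb R^k\text{ with }L(M,\theta)\in COP^\nu\}$$
for an affine map $L$, then $\nu\ge c_kN$, where $c_k>0$ depends only on $k$.

*Proof.* (a) Replace $b,b_0,h$ by $tb,tb_0,th$ with $t\ge0$, and let $\Gamma$ be the resulting set of triples $(x,y,t)$. Its points with $t>0$ are the positive multiples of the points $(x,f(x),1)$ with $x\in\mathcal X$.

Every point with $t=0$ is a limit of these. Indeed, for $x_0\in\mathcal X$ and $\epsilon>0$ the pair $(x+\epsilon x_0,\epsilon)$ is admissible, and $y$ is continuous in $(x,t)$. Hence $\mathcal M_f=\mathcal M(\Gamma)$.

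To put $\Gamma$ in the form (5), use the $m$ nonnegative variables $(x_+,x_-,w,q,\zeta,t)$. Set $x=x_+-x_-$ and impose
$$w-q=Ww+Ux+tb,\qquad Hx+\zeta=th,\qquad w_iq_i=0\quad(1\le i\le N).$$
Theorem 3 now applies. For incremental QCs, take two copies of this system with a common $t$, and let $C$ return the difference of the two pairs $(x,y)$. The same limiting argument handles $t=0$.

(b) See Appendix A. ∎

## IV. Related Extensions

### A. Groupwise Householder and GroupSort Activations

The Householder activation with unit vector $h$ is $v\mapsto v+2h\,\phi(-h^\top v)$. MaxMin is the case $h=(1,-1)/\sqrt2$. The groupwise version splits $v\in\mathbb R^n$ into $N$ blocks and applies such a map, with unit vector $h_i$, to block $i$. GroupSort instead sorts each block. The complete set for a single Householder block was found in [1], where an extension to the groupwise case was conjectured.

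**Corollary 2.** The complete set of QCs of a groupwise Householder activation is described by one copositivity condition of order $n+N+1$. For GroupSort with arbitrary group sizes, one condition of order $O(n^5)$ suffices.

*Proof.* Let $H=\operatorname{blkdiag}(h_1,\dots,h_N)$. Let the $n-N+1$ columns of $B$ be a basis of $\ker H^\top$ together with the negative of its sum. Their nonnegative combinations fill $\ker H^\top$. The graph of the Householder activation is therefore
$$\big\{\big(H(p-q)+Bu,\ H(p+q)+Bu\big):\ p,q,u\ge0,\ p_iq_i=0\big\}.$$
This has the form (5) with $K=0$ and $m=n+N+1$, so (6) is exact.

GroupSort is a composition of at most $n^2$ MaxMin operations on pairs of coordinates. Each uses one neuron, so Theorem 4(a) applies. ∎

### B. Repeated Monotone Nonlinearities

The full-block multipliers for repeated monotone nonlinearities are the elements of $\mathcal M(\Gamma_{mon})$, where
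$$\Gamma_{mon}=\{(v,w)\in\mathbb R^{2n}:\ (v_j-v_i)(w_j-w_i)\ge0\ \text{ for }0\le i<j\le n\}$$
and $v_0=w_0=0$. Kharitenko [6, Theorem 2] describes them by $(n+1)!$ copositivity conditions of order $2n$.

**Corollary 3.** The set $\mathcal M(\Gamma_{mon})$ is described by one condition (15) of order at most $128n^4(n+1)$.

*Proof.* For each pair $i<j$, use four nonnegative variables with
$$v_j-v_i=\alpha_{ij}^+-\alpha_{ij}^-,\qquad w_j-w_i=\beta_{ij}^+-\beta_{ij}^-,\qquad \alpha_{ij}^+\beta_{ij}^-=\alpha_{ij}^-\beta_{ij}^+=0.$$
Such variables exist exactly when the two differences have a nonnegative product. The equations with $i=0$ define $C$ and the others define $K$. Apply Theorem 3 with $r=2n$ and $m=2n(n+1)$. ∎

## V. Stability Analysis With One Copositivity Condition

### A. Recurrent Networks

Consider the system studied in [1]:
$$\begin{aligned}x(k+1)&=Ax(k)+B_1w(k)+B_2d(k),\\ v(k)&=C_1x(k)+D_{11}w(k)+D_{12}d(k),\\ e(k)&=C_2x(k)+D_{21}w(k)+D_{22}d(k),\end{aligned} \tag{17}$$
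with $w(k)=\Phi(v(k))\in\mathbb R^n$. We assume it is well-posed, so each $(x(k),d(k))$ determines a unique $v(k)$. The solution map is then linear on each of finitely many polyhedral cones that cover the space. In particular, it is positively homogeneous and globally Lipschitz.

The system is *internally stable* if every trajectory with $d=0$ converges to zero. Let $\gamma_*$ be the infimum of those $\gamma>0$ for which there is a constant $c$ with
$$\|e\|_2^2\le\gamma^2\|d\|_2^2+c\|x(0)\|^2\qquad\text{for all }x(0)\text{ and }d\in\ell_2. \tag{18}$$
Every dissipation inequality with a nonnegative, quadratically bounded storage function implies (18). Thus $\gamma_*$ is a lower limit for the gain such inequalities can certify.

The value $\gamma_*$ is at least the induced gain from $x(0)=0$, and it can be larger. For $x(k+1)=\min\{2\phi(x(k)),\phi(d(k))\}$ with $e=x$, the induced gain is $0$ while $\gamma_*=1$.

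The following standard consequence of homogeneity is proved in Appendix B.

**Lemma 4.** Let $|\cdot|$ be a norm. Suppose every trajectory with $d=0$ and $x(0)\ne0$ satisfies $|x(k)|<|x(0)|$ for some $k$. Then the system is internally stable, and there is $c_1$ such that $\|x\|_2^2\le c_1(\|x(0)\|^2+\|d\|_2^2)$ for all trajectories.

### B. A Necessary and Sufficient Condition

Fix a horizon $T$, and let $\mathbf v,\mathbf w,\mathbf d$ stack the signals at times $0,\dots,T-1$. With $V(x)=x^\top Px$, define
$$J_T:=\sum_{k=0}^{T-1}\Big[V(x(k+1))-V(x(0))+\|e(k)\|^2-\gamma^2\|d(k)\|^2\Big].$$
Treat $(x(0),\mathbf w,\mathbf d)$ as free variables and compute the other signals from (17). Then
$$J_T+\begin{bmatrix}\mathbf v\\ \mathbf w\end{bmatrix}^\top M\begin{bmatrix}\mathbf v\\ \mathbf w\end{bmatrix}<0\qquad\text{for all }(x(0),\mathbf w,\mathbf d)\ne0 \tag{19}$$
is a linear matrix inequality in $(P,M,\gamma^2)$. For $T=1$ it is the one in [1]. The proof below combines Theorem 1 with ideas from lifting [18], finite-step Lyapunov functions [19] and the full-block S-procedure [20].

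**Theorem 5.** Let $\gamma>0$. The system is internally stable with $\gamma_*<\gamma$ if and only if (19) holds for some $T\ge1$, some $P\succeq0$ and some $M$ with $\mathcal L(M)\in COP^{2nT}$.

*Proof.* ($\Leftarrow$) By strictness, we may assume $P\succ0$ and replace $\gamma$ in $J_T$ by some $\gamma_0<\gamma$. Theorem 1 then gives $\epsilon>0$ such that
$$J_T\le-\epsilon(\|x(0)\|^2+\|\mathbf d\|^2)$$
along trajectories of the nonlinear system. Taking $d=0$ shows that Lemma 4 applies with the norm $\sqrt V$. Hence the system is internally stable, and $x,e\in\ell_2$ whenever $d\in\ell_2$.

Extend all signals by zero to negative times. Let $J^{(j)}$ and $\mathbf d^{(j)}$ denote $J_T$ and $\mathbf d$ on the window starting at time $j$. Then $J^{(j)}\le0$ for $j\ge0$, and $J^{(j)}=0$ for $j<-T$.

For $-T\le j<0$, compare with the response to the same $d$ from the zero state. The extension of that response by zero is a trajectory on all of $\mathbb Z$. On the window, the two responses differ by $O(\|x(0)\|)$, and both are $O(\|x(0)\|+\|\mathbf d^{(j)}\|)$. Therefore
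$$J^{(j)}\le-\epsilon\|\mathbf d^{(j)}\|^2+c'\|x(0)\|\big(\|x(0)\|+\|\mathbf d^{(j)}\|\big)\le c\|x(0)\|^2$$
for constants $c',c$. In the sum over all $j\in\mathbb Z$, the terms involving $V$ cancel. What remains is $T(\|e\|_2^2-\gamma_0^2\|d\|_2^2)\le Tc\|x(0)\|^2$, so $\gamma_*\le\gamma_0$.

($\Rightarrow$) Choose $\gamma_0<\gamma$ and $c$ satisfying (18), and take $c_1$ from Lemma 4. Choose $\epsilon>0$ with $\gamma_0^2+\epsilon c_1<\gamma^2$ and $T$ with $\epsilon T>c+\epsilon c_1$. Set $P=\epsilon I$. Extending $\mathbf d$ by zero shows that trajectories of the nonlinear system satisfy
$$J_T\le(c+\epsilon c_1-\epsilon T)\|x(0)\|^2+(\gamma_0^2+\epsilon c_1-\gamma^2)\|\mathbf d\|^2.$$
Thus $J_T<0$ on every nonzero trajectory segment.

Put $\theta=(x(0),\mathbf d)$, and write the linear relation given by (17) as $\mathbf v=\mathcal D(\theta,\mathbf w)$. Consider the quadratic form
$$g(\theta,\mathbf v,\mathbf w)=-J_T+\rho\|\mathbf v-\mathcal D(\theta,\mathbf w)\|^2-\mu\|(\theta,\mathbf w)\|^2.$$
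By compactness of the unit sphere, for large $\rho$ and small $\mu>0$ this form is positive at every nonzero point with $\mathbf w=\Phi(\mathbf v)$. In particular, $g(\theta,0,0)$ is positive definite.

Hence $\min_\theta g$ is a quadratic form in $(\mathbf v,\mathbf w)$ that is nonnegative on the graph of $\Phi$. Its matrix $M$ satisfies $\mathcal L(M)\in COP^{2nT}$ by Theorem 1. When $\mathbf v=\mathcal D(\theta,\mathbf w)$, the left side of (19) is at most $J_T+g=-\mu\|(\theta,\mathbf w)\|^2$. ∎

### C. Numerical Implementation

With the description (1), Theorem 5 would require $2^{nT}$ copositivity conditions. The single condition can instead be relaxed by Parrilo's hierarchy [21]. Each fixed level is a semidefinite program of size polynomial in $nT$, and every strictly copositive matrix belongs to some level.

This suffices for a strict inequality such as (19). Indeed, $\mathcal L(I)$ is strictly copositive, and $M$ can be replaced by $M+\epsilon I$. We do not bound the level or the horizon required. Testing copositivity is co-NP-complete [22], so the small descriptions do not by themselves give polynomial-time algorithms.

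## VI. Examples

### A. The Effect of the Semidefinite Relaxation

The computations in [1] replace each copositive matrix by the sum of a positive semidefinite matrix and a nonnegative matrix. Denote the relaxed versions of $\mathcal M_{12}$ and (1) by $\hat{\mathcal M}_{12}$ and $\hat{\mathcal M}_c$. The relaxation is exact up to order four [23], so $\hat{\mathcal M}_c=\mathcal M_c$ for $n\le4$. By Theorem 1, $\hat{\mathcal M}_{12}=\mathcal M_c$ for $n\le2$.

Now let $n\ge3$. Write $q=w-v$ and $\zeta=(w_1,w_2,q_1,q_2,w_3)$. The Horn form
$$\Big(\sum_{i}\zeta_i\Big)^2-4\sum_{i\in\mathbb Z/5}\zeta_i\zeta_{i+1}$$
is copositive, so it defines an element of $\mathcal M_c$.

Let $X$ be the identity plus $\frac35$ times the adjacency matrix of the 5-cycle, padded with zeros in the remaining coordinates of $(q,w)$. It is nonnegative. It is also positive semidefinite, since the least eigenvalue of the cycle is $-(1+\sqrt5)/2>-5/3$. Its entries at all pairs $(q_i,w_i)$ vanish.

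Consequently, $\operatorname{tr}(XS^\top MS)\ge0$ for all $M\in\hat{\mathcal M}_{12}$. For the Horn form this trace is $5-6=-1$. Hence $\hat{\mathcal M}_{12}\ne\mathcal M_c$ for every $n\ge3$. The gap reported in [1] for $n=4$ is thus an effect of the relaxation, since the unrelaxed sets are equal.

### B. A Network QC That $\mathcal M_c$ Cannot Certify

Consider the network
$$Ux=(x_1,\,x_2,\,x_1+x_2,\,x_3),\qquad w=\Phi(Ux),\qquad y=(w_1+w_2-w_3,\ w_4).$$
Subadditivity of $\phi$ gives the QC $y_1y_2\ge0$. An S-procedure certificate for it would be a matrix $M\in\mathcal M_c$ with
$$y_1y_2-\begin{bmatrix}Ux\\w\end{bmatrix}^\top M\begin{bmatrix}Ux\\w\end{bmatrix}\ge0\qquad\text{for all }(x,w)\in\mathbb R^3\times\mathbb R^4. \tag{20}$$
Suppose such an $M$ exists. At $(x,w)=(e_3,e_4)$, both terms in (20) must vanish. For $a\in\mathbb R^3$, $\epsilon>0$ and $v=(\epsilon a,1)$, the form of $M$ at $(v,\Phi(v))$ therefore equals $\epsilon\psi(a)+O(\epsilon^2)$, where
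$$\psi(a)=\sum_{i=1}^3\big(\alpha_i\phi(a_i)+\beta_i\phi(-a_i)\big)$$
for some constants $\alpha_i,\beta_i$. These constants are nonnegative because $M\in\mathcal M_c$.

The positive semidefinite form in (20) has zero gradient at $(e_3,e_4)$. Hence
$$\psi(a_1,a_2,a_1+a_2)=\phi(a_1)+\phi(a_2)-\phi(a_1+a_2).$$
The choices $(a_1,a_2)=\pm(1,1)$ force all $\alpha_i$ and $\beta_i$ to vanish. The choice $(1,-1)$ then gives $0=1$, a contradiction.

The penalty condition (6), with $z=(w-v,w)$ and $Kz=v_3-v_1-v_2$, fails as well. Otherwise the matrix of $y_1y_2+\rho(v_3-v_1-v_2)^2$ would lie in $\mathcal M_c$ and satisfy (20). In contrast, Theorem 4 guarantees a certificate of the form (15).

## VII. Conclusions

All QCs of the repeated ReLU are described by one copositivity condition of the optimal order $2n$. One condition of polynomial order also describes all QCs of any ReLU network, including those on the boundary of the complete set. We do not know whether the factor $r^3$ in Theorem 3, or the order $4n$ in Corollary 1, can be substantially reduced.

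## Appendix

### A. Proof of Theorem 4(b)

Let $N=2p$, and let $g_j$ be the $j$-fold composition of the tent map $2\phi(x)-4\phi(x-\frac12)$ on $[0,1]$. The function
$$f(x)=x-\sum_{j=1}^p4^{-j}g_j(x)$$
has the form (16) with $N$ neurons. It is the piecewise linear interpolant of $x^2$ at the points $x_i=i2^{-p}$, $0\le i\le2^p$ [24].

Restrict $M$ to the affine plane of matrices that represent $y-\alpha x-\beta$. The corresponding section of $\mathcal M_f$ is
$$\mathcal P=\{(\alpha,\beta):\ \beta\le x_i^2-\alpha x_i\ \text{ for all }i\}.$$
This polyhedron has $2^p+1$ edges, because inequality $i$ is the only active one at $(2x_i,-x_i^2)$.

We use two known facts.

- Suppose all proper principal submatrices of a symmetric matrix are copositive. Then the matrix fails to be copositive exactly when its determinant is negative and its adjugate is entrywise nonnegative [25]. By induction, membership in $COP^\nu$ is determined by the signs of the minors. There are at most $4^\nu$ minors, each of degree at most $\nu$.
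- Suppose a subset of $\mathbb R^{k+2}$ is defined by sign conditions on at most $s$ polynomials of degree at most $\nu$, where $s\ge2$. Then its projection to $\mathbb R^2$ is defined by sign conditions on nonzero polynomials whose degrees sum to at most $(s\nu)^{a_k}$. Here $a_k$ depends only on $k$. This is quantifier elimination in a fixed number of variables [26, Chapters 11 and 14].

Apply these facts to the assumed description of $\mathcal M_f$. The boundary of $\mathcal P$ then lies in the zero set of a nonzero polynomial of degree at most $(4^\nu\nu)^{a_k}\le2^{3a_k\nu}$. Each edge gives a different linear factor of this polynomial. Hence $2^p\le2^{3a_k\nu}$, so $\nu\ge N/(6a_k)$. ∎

### B. Proof of Lemma 4

By continuity, homogeneity and compactness of the unit sphere, there are $k_0$ and $\kappa<1$ such that every unforced trajectory satisfies $|x(k)|\le\kappa|x(0)|$ for some $1\le k\le k_0$. Iterate this estimate, and bound the intermediate steps by the Lipschitz constant. This gives uniform exponential decay.

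Choose $k_1$ such that every unforced trajectory contracts by a factor $\frac12$ in $k_1$ steps. Lipschitz continuity gives a constant $c$ such that forced trajectories satisfy
$$|x(k+k_1)|\le\tfrac12|x(k)|+c\sum_{j=0}^{k_1-1}\|d(k+j)\|.$$
The first $k_1$ states are $O(\|x(0)\|+\|d\|_2)$. Taking $\ell_2$ norms over a finite range of $k$, and then letting the range grow, proves the stated bound. ∎
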